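# A Sharp Actuation Threshold for Size-Independent Frequency Transients in Stiff Linearized Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much actuation keeps the frequency transient of every bus bounded as a power network grows. The network is linear and lossless, starts at rest, and is driven by bounded sums of sinusoids. For identical buses and a sufficiently large bound $\Delta$ on the total line stiffness at a bus, we prove that there is a critical input amplitude $K^*$. Above it, a controller that knows the network and the future loads can bound the peak frequency deviation independently of the number $N$ of buses. Below it, the best such controller has worst-case peak $N^{\alpha+o(1)}$, and the explicit exponent $\alpha\in(0,1/2)$ is the same as with no control at all. The threshold has order $\Delta$ for turbine-governors and $\sqrt\Delta$ for demand response. An adaptive controller with local measurements and unknown load frequencies attains these orders.

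## I. Introduction

Renewable generation places a fluctuating net load at almost every bus of the grid. Protection equipment reacts to the frequency of an individual bus, and each actuator has its own rating. It is therefore natural to ask whether bounded loads and bounded inputs at each bus are compatible with a bound on each frequency that does not deteriorate as the grid grows.

**Literature review.** Kim, Zhu and Lian [1] design distributed internal model controllers that reject sinusoidal net loads through turbine-governors and price-responsive demand; see also [2]. Their Algorithm 1 requires a gain that grows at least quadratically with line stiffness. The transient estimate of their small-gain theorem deteriorates with the number of buses. Their result for unknown frequencies omits the actuator dynamics. Adaptive disturbance estimation itself is well developed [3], [4], and our estimator follows that literature.

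Network-independent stability conditions are given in [5], and mean-square scaling laws in [6]. Worst-case frequency excursions of a given network are studied in [7], [8]. Sufficient conditions for size-independent max-norm estimates appear in [9].

The closest lower bounds we know concern string instability of vehicle platoons under identical linear controllers [10], [11]. Layer averages of a tree obey the equations of the asymmetric platoon in [11], and we use this amplification mechanism. We also use the familiar fact that bounded inputs have limited authority over unstable modes [12]. We are not aware of earlier work that locates the transition between bounded and growing transients over all amplitude-limited controllers.

**Contribution statement.** We show how far the dependence on size and stiffness in [1] can be reduced. For identical buses and sufficiently large $\Delta$, the answer is all or nothing.

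1. Below a critical amplitude $K^*$, no controller improves the worst-case growth exponent of the uncontrolled network. This includes nonlinear, centralized and noncausal controllers.
2. At every amplitude above $K^*$, a fully informed controller removes the dependence on size entirely.
3. The threshold has order $\Delta^{r/2}$, where $r\in\{1,2\}$ is the order of the actuator. Hence size-independent transients and stiffness-independent inputs are incompatible.

We also give a local adaptive controller whose effort is within a constant factor of $K^*$ in this setting. Its size-independent guarantee extends to heterogeneous buses with the full actuator dynamics of [1].

**Notations.** A hat denotes the Laplace transform, and $\mathrm i=\sqrt{-1}$. We often use $|\hat x(s)|\le \sup_t|x(t)|/\operatorname{Re}s$ for $\operatorname{Re}s>0$. Positive constants $c,C$ may change between lines. They may depend on fixed parameters, but never on the particular network, its size, its loads or time. We write $a\asymp b$ for $cb\le a\le Cb$.

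## II. System Model

We use the model of [1]. All variables are deviations from nominal values, and all plant and controller states are zero at $t=0$.

### A. Power network model

The network is a finite undirected graph with line stiffnesses $t_{ij}>0$. Bus $i$ has neighbors $\mathcal N_i$, total stiffness $\Delta_i=\sum_{j\in\mathcal N_i}t_{ij}$ and outgoing flow $P_{\mathcal N_i}=\sum_{j\in\mathcal N_i}t_{ij}(\theta_i-\theta_j)$. Its angle and frequency obey

$$\dot\theta_i=w_i,\qquad m_i\dot w_i=-D_iw_i-P_{\mathcal N_i}+e_i,\qquad e_i=P_i-d_i. \tag{1}$$

Here $m_i,D_i>0$, $P_i$ is the controlled injection and $d_i$ is the net load.

### B. Load model

Fix $\ell\ge1$ and $\rho_{\max}>0$. Every net load belongs to

$$\mathcal F=\Big\{\sum_{l=1}^{\ell}A_l\cos(\rho_lt+\phi_l):\ \sum_l|A_l|\le1,\ 0\le\rho_l\le\rho_{\max}\Big\}.$$

A load need not vanish at $t=0$. We write $d^\star(t)=\cos(\rho_{\max}t)$.

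### C. Dynamic model of the generator and load buses

At a generator bus, $P_i$ is the mechanical power and

$$T_{CH_i}\dot P_i=-P_i+K_{m_i}P_{v_i},\qquad T_{G_i}\dot P_{v_i}=-P_{v_i}+u_i.$$

The input $u_i=P_{ref_i}-K_{e_i}w_i/R_i$ is the total valve command, including droop.

At a load bus, the controllable demand satisfies $\dot P_{C_i}=b_i+c_iP_{C_i}-\lambda_i$, with $c_i<0$ and price $\lambda_i$. There we set $P_i=-P_{C_i}$ and $u_i=\lambda_i-b_i$.

In both cases

$$\hat P_i=H_i\hat u_i,\qquad H_i(s)=\kappa_i/a_i(s), \tag{2}$$

where $\kappa_i>0$ and $a_i(s)=\sum_ja_{i,j}s^j$ is monic with negative real roots. Its degree $r_i$ is $2$ at generator buses and $1$ at load buses.

### D. Outputs

Bus $i$ measures $w_i$, $P_{\mathcal N_i}$ and its actuator state. It therefore knows $P_i^{(j)}$ for $j<r_i$, and it obtains $\theta_i$ by integrating $w_i$.

## III. Problem Statement

### A. Case 1: Fully informed frequency control

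Let all buses share the parameters $m,D,H=\kappa/a$, with actuator order $r$. Fix $\Delta>0$ and define

$$\mathcal P(N,K)=\sup_{\text{networks}}\ \sup_{d_i\in\mathcal F}\ \inf_{|u_i|\le K}\ \sup_{i,\,t\ge0}|w_i(t)|. \tag{3}$$

The first supremum is over networks with at most $N$ buses and $\Delta_i\le\Delta$. Requiring connectedness changes nothing, since components decouple. The infimum is over all measurable inputs, chosen after the network and loads are known. A lower bound on $\mathcal P$ therefore applies to every controller that respects $|u_i|\le K$.

### B. Case 2: Local adaptive frequency control

Now the buses may differ, and each uses only its own measurements. The load amplitudes, phases and frequencies are unknown. We require $w_i\to0$, with bounds on $w_i$ and $u_i$ that do not depend on network size.

## IV. Fundamental Limit for Fully Informed Control

Throughout this section, the buses are identical and $\zeta^2\triangleq D^2/(2m\Delta)<1$.

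### A. Growth exponent

The weighted Laplacian is $L=\Delta(I-W)$, where $W$ is symmetric and stochastic. By (1),

$$\hat w=\frac{s}{\Delta}\big(z(s)I-W\big)^{-1}\hat e,\qquad z(s)=1+\frac{ms^2+Ds}{\Delta}. \tag{4}$$

Let $\mathcal D=\{s:\operatorname{Re}s>0,\ \operatorname{Im}s>0,\ |z(s)|<1\}$. Completing the square shows that $z$ maps $\mathcal D$ conformally onto

$$\Big\{x+\mathrm iy:\ 2\zeta^2-1<x<1,\ \sqrt{2\zeta^2(1-x)}<y<\sqrt{1-x^2}\Big\}. \tag{5}$$

In particular, $\mathcal D$ is nonempty and connected.

For $0<\beta<1$ and $\nu>0$, consider the ellipse

$$x+\mathrm iy=\frac{\cosh(\beta\nu+\mathrm i\phi)}{\cosh\nu},\qquad \phi\in\mathbb R. \tag{6}$$

It lies in the open unit disc. Let $\Gamma(\beta)$ be the largest value of $y^2/(2(1-x))$ on these ellipses. Since $\max_{|X|\le1}(1-X^2)/(1-AX)=2/(1+\sqrt{1-A^2})$ for $0<A<1$,

$$\Gamma(\beta)=\max_{\nu>0}\frac{\sinh^2\beta\nu}{\cosh\nu\,\big(\cosh\nu+\sqrt{\cosh^2\nu-\cosh^2\beta\nu}\big)}.$$

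The fraction is strictly increasing in $\beta$, is at most $\beta^2$, and equals $\tanh^2\nu$ at $\beta=1$. It vanishes as $\nu\to0$ and $\nu\to\infty$, locally uniformly in $\beta<1$. Hence $\Gamma$ is a continuous increasing bijection of $(0,1)$. Define

$$\alpha=\tfrac12\big(1-\Gamma^{-1}(\zeta^2)\big)\in(0,\tfrac12).$$

Note that $\alpha\to1/2$ as $\Delta\to\infty$.

### B. Critical amplitude

The threshold is the value of a game on a one-directional chain. An adversary reveals the loads of successive buses, and the controller answers each with an input.

Formally, a *word* is a finite sequence $\mathbf d=(d_0,\dots,d_n)$ in $\mathcal F$. Put $\mathbf d^-=(d_0,\dots,d_{n-1})$ if $n\ge1$, and $\mathbf d^-=\mathbf d$ if $n=0$. A *$K$-strategy* assigns to each word an input $u_{\mathbf d}$ with $|u_{\mathbf d}|\le K$. Its responses, starting from rest, are given by

$$m\ddot\theta_{\mathbf d}+D\dot\theta_{\mathbf d}+\Delta(\theta_{\mathbf d}-\theta_{\mathbf d^-})=e_{\mathbf d},\qquad \hat e_{\mathbf d}=H\hat u_{\mathbf d}-\hat d_n. \tag{7}$$

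Along an infinite sequence of loads, write $\theta_j,e_j$ for the signals of the prefix $(d_0,\dots,d_j)$. Telescoping (7) gives

$$\Delta z^{n+1}(\hat\theta_n-\hat\theta_0)=\sum_{j=1}^nz^j(\hat e_j-\hat e_0). \tag{8}$$

Call a strategy *cancelling* if, for every infinite sequence of loads,

$$\sum_{j\ge1}z(s)^j\big(\hat e_j(s)-\hat e_0(s)\big)=0\qquad\text{for all }s\in\mathcal D. \tag{9}$$

Define

$$K^*=\inf\{K:\text{a cancelling $K$-strategy exists}\},\qquad K^\circ=\max_{0\le\rho\le\rho_{\max}}|H(\mathrm i\rho)|^{-1}.$$

The amplitude $K^\circ$ suffices to match any load in steady state. It does not depend on $\Delta$.

### C. Threshold theorem

**Theorem IV.1.** *For identical buses with $D^2<2m\Delta$, we have $0<K^*<\infty$, and the following hold.*

*(i) If $0\le K<K^*$, then $\mathcal P(N,K)=N^{\alpha+o(1)}$ as $N\to\infty$.*

*(ii) If $K>K_1\triangleq\max\{K^*,K^\circ\}$, then for all $N$*

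$$\mathcal P(N,K)\le C\exp\big(C/(K-K_1)\big),$$

*with $C$ independent of $K$. Inputs achieving this bound can also ensure $w_i\to0$.*

*(iii) There are $\Delta_0$ and $C_0$, depending only on the bus parameters and $\mathcal F$, such that for $\Delta\ge\Delta_0$*

$$K^\circ\le\frac1{3\kappa}\Big(\frac\Delta m\Big)^{r/2}\le K^*\le\frac{C_0}{\kappa}\Big(\frac\Delta m\Big)^{r/2}.$$

*Thus, for $\Delta\ge\Delta_0$, parts (i) and (ii) cover every $K\ne K^*$.*

**Remark IV.1.** In the simplified model used for the adaptive result of [1], $P_i$ is commanded directly. A fully informed controller then obtains zero peak with $K=1$, whatever $\Delta$ is. The growth of the threshold is caused by the actuator dynamics that this simplification removes.

## V. Controller Synthesis for Local Adaptive Control

### A. Local internal models and parameter estimator

Fix a controllable pair $(M,B)$, with $M\in\mathbb R^{2\ell\times2\ell}$ Hurwitz and $B$ a unit vector. Omitting the bus index, each bus runs

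$$\begin{aligned}
\xi&=\eta-mBw, & \dot\eta&=M\xi+B(P-P_{\mathcal N}-Dw),\\
\dot\varphi&=\xi-\varphi, & \dot\Lambda&=\big(B^T(\xi-\varphi-M\varphi)-\Lambda\varphi\big)\varphi^T.
\end{aligned} \tag{10}$$

The $j$th derivative of the load is estimated by $d^{[j]}=\Lambda(M+B\Lambda)^j\xi$.

### B. Controller design

With a local bandwidth $\sigma$, the input is

$$\begin{aligned}
\kappa u={}&\sum_{j<r}a_jP^{(j)}+d^{[r]}-m\sigma^{r+2}\theta-(r+2)m\sigma^{r+1}w\\
&-\sum_{j<r}\binom{r+2}{j+2}\sigma^{r-j}\big(P^{(j)}-d^{[j]}\big).
\end{aligned} \tag{11}$$

Let $A_r$ be the companion matrix of $(s+1)^{r+2}$, with the coefficients in its last row. Fix $c_0\ge1$ such that $\|e^{A_rt}\|_\infty\le c_0e^{-t/2}$ for $r=1,2$ and $t\ge0$. Each bus chooses

$$\sigma_i\ge\max\Big\{1,\ \frac{8c_0D_i}{m_i},\ \Big(\frac{16c_0}{m_i}\max_{j\in\mathcal N_i\cup\{i\}}\Delta_j\Big)^{1/2}\Big\}. \tag{12}$$

This requires one number from each neighbor at design time, and no communication afterwards.

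### C. Frequency guarantee

**Theorem V.1.** *On any network, with possibly different buses and loads in $\mathcal F$, the controller (10)–(12) keeps all states bounded and ensures $w_i\to0$. Moreover, for all $t\ge0$,*

$$|w_i(t)|\le\frac{C}{m_i\sigma_i},\qquad |u_i(t)|\le\frac{C}{H_i(\sigma_i)},$$

*where $C$ depends only on $\ell,\rho_{\max},M,B$ and $c_0$.*

**Corollary V.1.** *For identical buses there are $c,C$, independent of $\Delta$, $K$ and $N$, such that $\Delta\ge\Delta_0$ and $K\ge C\Delta^{r/2}$ imply*

$$cK^{-1/r}\le\mathcal P(N,K)\le CK^{-1/r}.$$

*The controller (10)–(12) achieves the upper bound.*

## VI. Analysis

### A. Proof of Theorem IV.1(i)

Bounded inputs produce uniformly bounded $e_i$, so the upper bound follows from Theorem A.1 in the Appendix.

For the lower bound, fix $K<K^*$ and $0<\alpha'<\alpha$. We construct a network in two stages. The first generates a signal too large for the actuators of the second to cancel. The second focuses that signal onto one bus.

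Choose $\beta\in(1-2\alpha,1-2\alpha')$. Since $\Gamma(\beta)>\zeta^2$, some point (6) lies in the region (5). Write it as $z(s_1)$ with $s_1\in\mathcal D$, and put $q=e^{2\nu}$.

To *link* two disjoint sets of buses with a given total stiffness, we join every pair across them by lines of equal stiffness having that total. A *funnel* of depth $h$ attached to a set $U$ consists of new, unloaded layers $0,\dots,h$, with $n_k=\lceil q^k\rceil$ buses in layer $k$. The set $U$ serves as layer $h+1$. Layers $k$ and $k+1$ are linked with total stiffness $\Delta\gamma_k$, where

$$\gamma_k=\frac{q^{k+1}}{q+1}\quad(k\ge0),\qquad\gamma_{-1}=0.$$

Since $\gamma_{k-1}+\gamma_k\le n_k$, every new bus has $\Delta_i\le\Delta$. The bus in layer $0$ is the *root*. For arbitrary inputs, the layer averages satisfy, for $0\le k\le h$,

$$(z-1)\hat\theta_k+\frac{\gamma_{k-1}}{n_k}(\hat\theta_k-\hat\theta_{k-1})+\frac{\gamma_k}{n_k}(\hat\theta_k-\hat\theta_{k+1})=\frac{\hat e_k}{\Delta}. \tag{13}$$

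**Claim A:** There are a closed disc $\mathcal B\subset\mathcal D$ of positive radius and a constant $C_1$, independent of $h$ and of the rest of the network, with the following property. If $|u_i|\le K$ and the root frequency never exceeds $q^{\alpha'h}$ in magnitude, then $|\hat\theta_h|,|\hat\theta_{h+1}|\le C_1$ on $\mathcal B$.

*Proof.* Solve (13) for $\hat\theta_{k+1}$. This gives a first-order recursion for $(\hat\theta_{k+1},\hat\theta_k)$ whose forcing is uniformly bounded near $s_1$. As $k\to\infty$, its matrix converges, uniformly near $s_1$, to a matrix with characteristic equation

$$q\lambda^2-(q+1)z\lambda+1=0.$$

At $s_1$ the roots are $e^{-\nu\pm(\beta\nu+\mathrm i\phi)}$. Their moduli are at most $q^{-(1-\beta)/2}<q^{-\alpha'}$.

Choose a vector norm in which this limit matrix has norm below $q^{-\alpha'}$. On a small disc $\mathcal B$ around $s_1$, the recursion matrices then have norm at most $q^{-\alpha'}$ for all large $k$. The finitely many others are bounded. Hence

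$$|\hat\theta_k(s)|\le C\big(1+q^{-\alpha'k}|\hat\theta_0(s)|\big),\qquad s\in\mathcal B,\ k\le h+1.$$

Finally, $|\hat\theta_0(s)|\le q^{\alpha'h}/(|s|\operatorname{Re}s)$. ∎

**Claim B:** There is a finite set $\mathcal T$ of words, closed under nonempty prefixes, such that every $K$-strategy has

$$\max_{\mathbf d\in\mathcal T}\max_{s\in\mathcal B}|\hat\theta_{\mathbf d}(s)|>C_1+1.$$

*Proof.* The $K$-strategies form a compact set in the product of the weak-$*$ topologies of $L^\infty$. For each word, the condition $\max_{\mathcal B}|\hat\theta_{\mathbf d}|\le C_1+1$ defines a closed subset.

Suppose that one strategy satisfies all these conditions. Since $|z|<1$ on $\mathcal B$, (8) shows that the series in (9) vanishes on $\mathcal B$. The series is analytic on the connected set $\mathcal D$, so the strategy is cancelling. This contradicts $K<K^*$.

By compactness, finitely many of the conditions are already incompatible. Take their words and all prefixes. ∎

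Let $J$ be the greatest length of a word in $\mathcal T$, and let $Q>|\mathcal T|$ be an integer. For each $\mathbf d\in\mathcal T$, of length $|\mathbf d|$, do the following:

1. Create a group of $n_{\mathbf d}=n_hQ^{J+1-|\mathbf d|}$ buses, each loaded with the last letter of $\mathbf d$.
2. If $|\mathbf d|\ge2$, link it to group $\mathbf d^-$ with total stiffness $\Delta n_{\mathbf d}(1-|\mathcal T|/Q)$.
3. Attach to it its own funnel of depth $h$.

Apart from its link to $\mathbf d^-$, group $\mathbf d$ has at most $|\mathcal T|$ links, each of total stiffness at most $\Delta n_{\mathbf d}/Q$. Thus $\Delta_i\le\Delta$ everywhere.

Suppose that inputs bounded by $K$ keep every frequency within $q^{\alpha'h}$. Their group averages, extended by zero to the remaining words, form a $K$-strategy. By Claim A, the transformed average angles of all groups and of all layers $h$ are bounded by $C_1$ on $\mathcal B$. The group averages therefore satisfy the Laplace transform of (7) on $\mathcal B$, with errors at most $4\Delta C_1|\mathcal T|/Q$.

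This finite system is triangular. Its diagonal entries are $\Delta z$ and $\Delta(z-1)$, which do not vanish on $\mathcal B$. We can thus fix $Q$, independently of $h$, so that the exact responses of the strategy differ from the group averages by at most $1$ on $\mathcal B$. This contradicts Claim B.

The network has at most $Cq^h$ buses, with $C$ independent of $h$. Hence $\mathcal P(N,K)\ge cN^{\alpha'}$ for all large $N$. ∎

### B. Proof of Theorem IV.1(ii)

Take a cancelling $K'$-strategy with $K'=K_1+\min\{1,(K-K_1)/2\}$. We show that its responses grow at most linearly in time, transfer this bound to every network, and then remove the growth at a small additional cost.

**Claim C:** Every word satisfies $|\theta_{\mathbf d}(t)|+|\dot\theta_{\mathbf d}(t)|\le C(1+t)$.

*Proof.* Extend the word to an infinite sequence. The bound is immediate for $\theta_0$. It is also immediate on bounded time intervals, since (7) is a linear equation in $\ell^\infty$ with bounded coefficients and forcing. So let $t$ be large. For $|x|<1$, put

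$$\Theta(x,t)=\sum_{j\ge1}x^j(\theta_j-\theta_0)(t),\qquad E(x,t)=\sum_{j\ge1}x^j(e_j-e_0)(t).$$

Then $m\ddot\Theta+D\dot\Theta+\Delta(1-x)\Theta=E$, whose characteristic equation is $z(s)=x$.

The only critical value of $z$ is $1-\zeta^2/2\in(0,1)$. For $\varrho$ near $1$, the two roots of $z(s)=\varrho e^{\mathrm i\phi}$ are therefore $s_\varrho(\phi)$ and $s_\varrho(\phi+2\pi)$, where $s_\varrho$ is $4\pi$-periodic, smooth in $(\varrho,\phi)$, and zero at $(\varrho,\phi)=(1,0)$. For such $\varrho<1$,

$$\varrho^j(\theta_j-\theta_0)(t)=\frac1{2\pi}\int_0^{4\pi}\!\!\int_0^t\frac{e^{s_\varrho(\phi)(t-t')}}{2ms_\varrho(\phi)+D}\,E(\varrho e^{\mathrm i\phi},t')\,e^{-\mathrm ij\phi}\,dt'\,d\phi. \tag{14}$$

If $\operatorname{Re}s_\varrho(\phi)>0$, then $s_\varrho(\phi)$ or its conjugate lies in $\mathcal D$. At such $\phi$, (9) lets us replace $\int_0^t$ by $-\int_t^\infty$.

Write $s(\phi)$ for the curve with $\varrho=1$. Since

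$$|z(\mathrm iy)|^2-1=y^2(m^2y^2+D^2-2m\Delta)/\Delta^2,$$

the function $\operatorname{Re}s(\phi)$ has three zeros. At two of them the curve crosses the imaginary axis transversally, so they are simple. The third is the double zero $\phi=0$, where

$$s'(0)=\frac{\mathrm i\Delta}{D},\qquad \operatorname{Re}s(\phi)=\frac{\Delta}{2D}(\zeta^{-2}-1)\phi^2+O(\phi^3).$$

Take a smooth partition of unity $\{\psi_k\}$ on $\mathbb R/4\pi\mathbb Z$, refined dyadically toward these zeros. The support $I_k$ of $\psi_k$ is an interval of length $\delta_k\le1$, and $|\psi_k'|\le C/\delta_k$. Each dyadic length occurs a bounded number of times. Set

$$(\epsilon_k,v_k)=\begin{cases}(\delta_k^2,\ \Delta/D)&\text{for the pieces approaching the double zero},\\(\delta_k,\ 0)&\text{for the others}.\end{cases}$$

Stop refining when $\epsilon_k\asymp1/t$. This leaves one central piece around each zero, and every other $I_k$ lies at distance $\asymp\delta_k$ from the zeros. The partition has the following properties:

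- $\sum_k1/\epsilon_k\le Ct$, and $\delta_k|s'-\mathrm iv_k|\le C\epsilon_k$ on $I_k$.
- On a central piece, $|\operatorname{Re}s|\le C/t$.
- On any other piece, $\operatorname{Re}s$ has constant sign and $|\operatorname{Re}s|\ge c\epsilon_k$.

Let $\|\mu\|_A$ be the sum of the moduli of the Fourier coefficients of $\mu$. If $\mu$ is supported in an interval of length $\delta\le1$, then

$$\|\mu\|_A\le C(\|\mu\|_\infty+\delta\|\mu'\|_\infty).$$

To see this standard estimate (cf. [13]), bound the coefficients of index at most $1/\delta$ in modulus directly, and the rest by Cauchy–Schwarz and Parseval. Multiplication by $e^{-\mathrm in\phi}$ preserves the norm. Choosing $n$ as an integer nearest to $v_k\tau$ gives, for all real $\tau$,

$$\Big\|\frac{\psi_ke^{s\tau}}{2ms+D}\Big\|_A\le C(1+\epsilon_k|\tau|)\max_{I_k}e^{\tau\operatorname{Re}s}. \tag{15}$$

Insert the partition in (14). Use $-\int_t^\infty$ on the noncentral pieces with $\operatorname{Re}s>0$, and $\int_0^t$ on the others. The coefficients of $E$ are uniformly bounded, so each $\phi$-integral is at most a constant times the $A$-norm of its multiplier.

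Now let $\varrho\uparrow1$. There are finitely many pieces, and the infinite time integrals have exponentially decaying majorants. Thus piece $k$ contributes at most a constant times the integral of (15), over $\tau\le0$ or $0\le\tau\le t$ respectively. In every case this is at most $C/\epsilon_k$, and the sum is at most $Ct$.

The formula for $\dot\theta_j-\dot\theta_0$ has an additional smooth factor $s_\varrho$, and the same estimate applies. ∎

**Claim D:** On every network in (3), with any loads in $\mathcal F$, some inputs $|u_i|\le K'$ give $|\theta_i(t)|+|w_i(t)|\le C(1+t)$.

*Proof.* Let $X_0=i,X_1,\dots$ be the Markov chain with transition matrix $W$. Let $u_i^n,\theta_i^n,e_i^n$ be the expected signals of the word $(d_{X_n},\dots,d_{X_0})$. By (7) and the Markov property, for $n\ge1$,

$$m\ddot\theta^n+D\dot\theta^n+\Delta(\theta^n-W\theta^{n-1})=e^n,\qquad\hat e^n=H\hat u^n-\hat d.$$

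The averages over $1\le n\le n_0$ satisfy the network equation with the additional forcing $\Delta W(\theta^0-\theta^{n_0})/n_0$. By Claim C, this forcing tends to zero locally uniformly as $n_0\to\infty$.

Take a weak-$*$ convergent subsequence of the averaged inputs. The averaged states converge at each time to the response to the limit input, and they all satisfy the bound of Claim C. ∎

The next claim holds for heterogeneous buses with bandwidths satisfying (12). Define

$$Y_i=\big(m_i\sigma_i^2\theta_i,\ m_i\sigma_iw_i,\ (\sigma_i^{-j}e_i^{(j)})_{0\le j<r_i}\big),\qquad u_i^\circ=\kappa_i^{-1}a_i(d/dt)\,d_i.$$

The plant takes the form $\dot Y=\mathbf AY+\mathbf B(u-u^\circ)$. With true load derivatives in place of the estimates, (11) becomes $u=u^\circ+\mathbf FY$, where $\mathbf F$ is block diagonal.

**Claim E:** If $\dot Y=(\mathbf A+\mathbf{BF})Y+(\sigma_i\varepsilon_i)_i$ with $\varepsilon$ bounded, then

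$$\sup_t\|Y\|_\infty\le2c_0\|Y(0)\|_\infty+4c_0\sup_t\|\varepsilon\|_\infty.$$

If $\varepsilon\to0$, then $Y\to0$.

*Proof.* With $\mathbf e_2$ the second coordinate vector, the equation reads

$$\dot Y_i=\sigma_i\big(A_{r_i}Y_i-(D_iw_i+P_{\mathcal N_i})\mathbf e_2+\varepsilon_i\big).$$

By (12), both $|D_iw_i|$ and $|P_{\mathcal N_i}|$ are at most $\|Y\|_\infty/(8c_0)$. Variation of constants gives

$$\|Y_i(t)\|_\infty\le c_0e^{-\sigma_it/2}\|Y_i(0)\|_\infty+\int_0^t\sigma_ie^{-\sigma_i(t-\tau)/2}\Big(\frac{\|Y(\tau)\|_\infty}4+c_0\|\varepsilon(\tau)\|_\infty\Big)d\tau.$$

The kernel has integral at most $2$. Taking suprema over finite intervals proves the bound. Taking upper limits then proves convergence. ∎

Return to identical buses, and fix one $\sigma$ that satisfies (12) whenever all $\Delta_j\le\Delta$. Then $\|\mathbf F\|_\infty\le C$ and $|u_i^\circ|\le K^\circ$. The actuators are stable, so the input $u$ of Claim D gives $\|Y(t)\|_\infty\le C(1+t)$.

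For $0<\epsilon\le1$, put $\chi(t)=\max\{0,1-\epsilon\ln(1+t)\}$ and solve

$$\dot Z=(\mathbf A+\mathbf{BF})Z-\dot\chi Y,\qquad Z(0)=0.$$

The forcing is bounded by $C\epsilon$ and vanishes once $1+t>e^{1/\epsilon}$. By Claim E, $\|Z\|_\infty\le C\epsilon$ and $Z\to0$.

Differentiation shows that $\chi Y+Z$ is the plant trajectory, from the same initial state, under the input

$$\chi u+(1-\chi)u^\circ+\mathbf FZ.$$

This input is bounded by $K'+C\epsilon$. The trajectory is bounded by $Ce^{1/\epsilon}$ and tends to zero. Choosing $\epsilon=c\min\{1,K-K_1\}$ completes the proof. ∎

### C. Proof of Theorem V.1

**Claim F:** The signals $\xi,\varphi,\Lambda$ and the errors $d^{[j]}-d^{(j)}$, $0\le j\le2$, are bounded uniformly over $\mathcal F$. The errors tend to zero.

*Proof.* Equations (1) and (10) give $\dot\xi=M\xi+Bd$. Let $\xi^*,\varphi^*$ be the bounded steady-state responses of $\xi,\varphi$. Their derivatives of each fixed order are bounded, and $\xi-\xi^*$, $\varphi-\varphi^*$ decay exponentially, uniformly over $\mathcal F$.

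Choose $\Lambda^*$ so that $M+B\Lambda^*$ has characteristic polynomial $p(s)=\prod_l(s^2+\rho_l^2)$. It depends continuously on the frequencies and is therefore uniformly bounded. The identity

$$1-\Lambda^*(sI-M)^{-1}B=\frac{p(s)}{\det(sI-M)}$$

gives $d=\Lambda^*\xi^*$. Hence $\xi^*$ solves $\dot x=(M+B\Lambda^*)x$, and so does its filtered version $\varphi^*$. It follows that

$$B^T(\xi-\varphi-M\varphi)=\Lambda^*\varphi+\epsilon(t),\qquad|\epsilon(t)|\le Ce^{-ct}.$$

For $\tilde\Lambda=\Lambda-\Lambda^*$ we obtain

$$\frac{d}{dt}\|\tilde\Lambda\|_2^2\le\epsilon^2-(\tilde\Lambda\varphi)^2.$$

This proves the uniform bounds. Moreover, $\tilde\Lambda\varphi$ is square integrable and has a bounded derivative, so it tends to zero. Thus $\dot\Lambda\to0$ and $\tilde\Lambda\varphi^*\to0$.

Suppose that $\tilde\Lambda\varphi^{*(k)}\to0$. Since $\dot\Lambda\to0$, also $\tilde\Lambda(t)\varphi^{*(k)}(t+\delta)\to0$ for each fixed $\delta>0$. Taylor's formula gives $\limsup|\tilde\Lambda\varphi^{*(k+1)}|\le C\delta$, and $\delta$ is arbitrary. By induction and $\xi^*=\varphi^*+\dot\varphi^*$, we get $\tilde\Lambda\xi^{*(k)}\to0$ for every $k$.

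Finally, $(M+B\Lambda)\xi^{*(k)}=\xi^{*(k+1)}+B\tilde\Lambda\xi^{*(k)}$. A second induction gives $(M+B\Lambda)^j\xi-\xi^{*(j)}\to0$, and hence $d^{[j]}-d^{(j)}\to0$. ∎

Under (11), the closed loop has the form in Claim E. Only the last entry of $\varepsilon_i$ is nonzero, and it equals

$$\sum_{j=0}^{r_i}\binom{r_i+2}{j+2}\sigma_i^{-j}\big(d_i^{[j]}-d_i^{(j)}\big).$$

Also $\|Y(0)\|_\infty\le\max\{1,\rho_{\max}\}$. Claims E and F give $\|Y\|_\infty\le C$ and $Y\to0$, which proves the assertions on the states and frequencies. They also give $|P_i^{(j)}|\le C\sigma_i^j$ for $j<r_i$. Substitution in (11) yields $\kappa_i|u_i|\le Ca_i(\sigma_i)$. ∎

### D. Proof of Theorem IV.1(iii) and Corollary V.1

**Claim G:** Let $\operatorname{Re}s>0$ and let $(\mu_j)$ be a summable complex sequence. There are loads $d_j\in\{d^\star,-d^\star\}$ such that all inputs $|u_j|\le K$ satisfy, at the point $s$,

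$$\Big|\sum_j\mu_j(H\hat u_j-\hat d_j)\Big|\ge\frac2\pi\Big(|\hat d^\star|-\frac{K|H|}{\operatorname{Re}s}\Big)\sum_j|\mu_j|.$$

*Proof.* The right side is the mean over $\phi\in[0,2\pi]$ of

$$\sum_j\big|\operatorname{Re}(e^{\mathrm i\phi}\mu_j\hat d^\star)\big|-K\sum_j\int_0^\infty\big|\operatorname{Re}(e^{\mathrm i\phi}\mu_jHe^{-st})\big|\,dt.$$

Choose $\phi$ at which this expression is at least its mean. Then choose the signs so that $\operatorname{Re}(e^{\mathrm i\phi}\mu_j\hat d_j)\ge0$. ∎

Apply Claim G to (9), with $\mu_0=-z/(1-z)$ and $\mu_j=z^j$ for $j\ge1$. This gives

$$K^*\ge\sup_{s\in\mathcal D}\frac{\operatorname{Re}s\,|\hat d^\star(s)|}{|H(s)|}>0,\qquad\hat d^\star(s)=\frac{s}{s^2+\rho_{\max}^2}. \tag{16}$$

Take $s=0.9\sqrt{\Delta/m}\,e^{\mathrm i\pi/3}$. As $\Delta\to\infty$, we have $|z(s)|^2\to1-0.9^2+0.9^4<1$, so eventually $s\in\mathcal D$. The quotient in (16) is asymptotic to $0.9^r(\Delta/m)^{r/2}/(2\kappa)$. Since $0.9^r/2>1/3$ and $K^\circ$ is independent of $\Delta$, the first two inequalities of (iii) follow.

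For the last inequality, use Theorem V.1 with

$$\sigma=\max\{1,\ 8c_0D/m,\ (16c_0\Delta/m)^{1/2}\}.$$

It shows that $\mathcal P(N,C/H(\sigma))$ is bounded in $N$. Since $\alpha>0$, part (i) forces $K^*\le C/H(\sigma)<\infty$. This completes Theorem IV.1.

For the corollary, the upper bound follows from Theorem V.1 with $\sigma=cK^{1/r}$. This choice satisfies (12) when $K\ge C\Delta^{r/2}$ and $C$ is large enough.

For the lower bound, consider one isolated bus with load $d^\star$, and put $s=(4\kappa K)^{1/r}$. We may assume $s\ge\max\{1,\rho_{\max}\}$. Then $s\hat d^\star(s)\ge1/2$ and $KH(s)\le1/4$, so

$$\sup_t|w(t)|\ge s|\hat w(s)|\ge\frac1{4(ms+D)}\ge cK^{-1/r}.\qquad∎$$

## VII. Example

The networks of Section VI-A have many weak lines. The order of the threshold is already visible on complete binary trees whose lines all have stiffness $\Delta/3$.

Fix $0<\epsilon<1/2$. In (6), take $\beta=\epsilon$, $\nu=\frac12\ln2$ and $\phi=\pi/2$. For large $\Delta$ the resulting point equals $z(s)$ for some $s\in\mathcal D$, and $\operatorname{Re}s\asymp|s|\asymp\sqrt\Delta$.

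On a tree of depth $h$, the layers $k<h$ obey (13) with $q=2$. Solve the homogeneous recursion from the root value $1$. As in Claim A, this gives a vector $x$, constant on layers, such that $(zI-W)x$ is supported on the leaves and has entries $O(2^{-(1/2-\epsilon)h})$. The root row of $(zI-W)^{-1}$ therefore has $\ell^1$ norm at least $cN^{1/2-\epsilon}$.

Now apply Claim G to this row and use (4). There is $c_\epsilon>0$ such that, for large $\Delta$ and $K\le c_\epsilon\Delta^{r/2}$, some assignment of the loads $\pm d^\star$ forces

$$\sup_t|w_{\rm root}(t)|\ge cN^{1/2-\epsilon}$$

for all inputs $|u_i|\le K$. The obstruction thus needs only three lines per bus and a single known load frequency.

## VIII. Conclusion

For linearized networks of identical buses with a sufficiently large stiffness bound, the worst-case frequency peak changes abruptly at one input amplitude. Below it, control does not improve the growth exponent. Above it, fully informed control makes the peak independent of size, and local adaptive control does so with a constant factor more effort.

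The lower bounds are worst-case statements over topologies and are asymptotic in $N$. We have not determined the behavior at $K=K^*$, a closed form for $K^*$, or whether local controllers can approach $K^*$ without losing a constant factor.

## Appendix

This appendix bounds the response of any network to bounded injections. The ellipses (6) are familiar from the $\ell^p$ spectra of homogeneous trees [14]. The reduction of the numerical range to pairs of points follows the method of [15].

**Theorem A.1.** *Consider identical buses with $\zeta<1$, and let $\alpha<1/p<1/2$. On every network with at most $N$ buses, $N\ge2$, and $\Delta_i\le\Delta$,*

$$\sup_{i,t}|w_i(t)|\le CN^{1/p}(\ln N)^2\sup_{i,t}|e_i(t)|.$$

*Proof.* Let $g(t)$ be the impulse response of (4). It is a symmetric matrix.

**Claim H:** $\|g(t)f\|_1\le CN^{1/p}t^{-1}\|f\|_1$ for all vectors $f$ and all $t>0$.

*Proof.* Put $\beta=1-2/p$, so that $\Gamma(\beta)<\zeta^2$. Define the compact convex set

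$$\Sigma=\Big\{x+\mathrm iy:\ x^2+y^2\le1,\ \ y^2\le2\Gamma(\beta)(1-x),\ \ |y|\le\frac{\beta(1-x)}{\sqrt{1-\beta^2}}\Big\}.$$

It contains $[-1,1]$ and all points (6). For the last constraint, note that the maximum of $|y|/(1-x)$ on (6) is $\sinh\beta\nu/(\sinh^2\nu-\sinh^2\beta\nu)^{1/2}$, and that $\sinh\beta\nu\le\beta\sinh\nu$.

For $\|v\|_p=1$, let $v_i^*=|v_i|^{p-2}\bar v_i$. Omitting pairs with $v_i=v_j=0$, symmetry gives

$$\sum_i(Wv)_iv_i^*=\sum_{i,j}\frac{W_{ij}(|v_i|^p+|v_j|^p)}2\cdot\frac{v_jv_i^*+v_iv_j^*}{|v_i|^p+|v_j|^p}.$$

The first factors sum to one. Each second factor either lies in $[-1,1]$ or has the form (6), with $e^{2\nu}$ the ratio of the larger to the smaller of $|v_i|^p,|v_j|^p$. Hence the sum lies in $\Sigma$. Hölder's inequality now gives

$$\|(zI-W)^{-1}\|_p\le1/\operatorname{dist}(z,\Sigma).$$

If $\operatorname{Re}s\ge0$ and $s\ne0$, then $z(s)=x+\mathrm iy$ differs from $1$ and satisfies $y^2\ge2\zeta^2(1-x)$. Hence $z(s)\notin\Sigma$. We deduce that, for some $\epsilon>0$,

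$$\operatorname{dist}(z(s),\Sigma)\ge c|s|(1+|s|)\qquad\text{for }|\arg s|\le\pi/2+\epsilon.$$

Near $s=0$, this follows from $z(s)-1\sim Ds/\Delta$ and the sector constraint in $\Sigma$. For large $s$, it follows from $z(s)\sim ms^2/\Delta$. In between, it follows by compactness after reducing $\epsilon$.

The rational transfer matrix (4) therefore has $p$-norm at most $C/(1+|s|)$ in this sector. Laplace inversion along the boundary rays gives $\|g(t)\|_p\le C/t$. By symmetry, the same holds for the conjugate exponent $p'$. The claim follows from $\|\cdot\|_{p'}\le\|\cdot\|_1\le N^{1/p}\|\cdot\|_{p'}$. ∎

The bound $1/t$ is not integrable, and weak lines can create arbitrarily slow modes. We therefore separate the time scales.

Fix a bus $o$ and let $S_0=\{o\}$. If a line leaves $S_{j-1}$, let $\tau_j$ be the largest stiffness of such a line. Let $S_j$ be the component of $o$ formed by lines of stiffness at least $\tau_j$. These sets increase strictly until they reach the full component $S_J$ of $o$.

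Let $\pi_j$ be the uniform probability vector on $S_j$, and put $f_j=\pi_{j-1}-\pi_j$. Then

$$\pi_0=\pi_J+\sum_jf_j,\qquad\sum_j\|f_j\|_1=2\sum_j\Big(1-\frac{|S_{j-1}|}{|S_j|}\Big)\le2\ln N. \tag{17}$$

The vector $f_j$ is constant across every line stiffer than $\tau_j$. Hence

$$\|L^{1/2}f_j\|_2\le\sqrt{N\tau_j}\,\|f_j\|_1.$$

It also has zero sum and is supported on a set connected by lines of stiffness at least $\tau_j$. Cauchy–Schwarz along paths gives

$$|f_j^Tx|\le\sqrt{N/\tau_j}\,\|f_j\|_1\,(x^TLx)^{1/2}\qquad\text{for all real }x.$$

Thus $f_j=L^{1/2}f_j'$ for some $f_j'$ with $\|f_j'\|_2\le\sqrt{N/\tau_j}\,\|f_j\|_1$.

For $0\le\lambda\le2\Delta$, the inverse transform of $s/(ms^2+Ds+\lambda)$ is bounded by $C(e^{-ct}+\lambda e^{-c\lambda t})$. For $\lambda\le D^2/(8m)$ this follows from partial fractions, and on the remaining compact interval from uniform exponential stability. The spectral theorem and $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$ now give

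$$\|g(t)f_j\|_1\le C\|f_j\|_1\Big(\sqrt Ne^{-ct}+\frac Nt\min\{(\tau_jt)^{1/2},(\tau_jt)^{-1/2}\}\Big). \tag{18}$$

Use Claim H on $[1/N,N]\cup[N^{-2}/\tau_j,N^2/\tau_j]$, and (18) elsewhere. This yields

$$\int_0^\infty\|g(t)f_j\|_1\,dt\le CN^{1/p}\ln N\,\|f_j\|_1.$$

Finally, $g(t)\pi_J=m^{-1}e^{-Dt/m}\pi_J$. Summing with (17) gives $\int_0^\infty\|g(t)\pi_0\|_1\,dt\le CN^{1/p}(\ln N)^2$. Since $g$ is symmetric, this integral bounds the gain from $\sup_{i,t}|e_i|$ to $\sup_t|w_o|$. ∎
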